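# Images Are Not Sequences: Generic Two-Dimensional State Space Models Have No Exact Work-Efficient Parallel Scan

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) on sequences can be evaluated with linear work and logarithmic depth. We show that this fails for the simplest SSM on images, the scalar recurrence on a square grid of $T$ tokens with position-dependent gates. We study linear circuits that compute this model exactly, with coefficients precomputed from the gates for free. For large $T$ and almost every choice of gates, the smallest circuit of depth $d$ has size

$$\Theta\!\left(\frac{T\log T}{\log d}\right)\qquad\text{for }\log^2T\le d\le T,$$

and size $T^{1+\Theta(1/d)}$ at constant depth. The model therefore has a linear-size circuit, but every linear-size circuit for it has polynomial depth.

We also show that changing the scan order does not avoid the problem. To reproduce such a model exactly, a constant number $K$ of one-dimensional SSM layers needs state size or width $T^{\Theta(1/K)}$, even if each layer visits the tokens in an arbitrary order. The main technical result is a system of unique shortest paths in the grid whose incidence matrix has determinant $T^{\Omega(T)}$.

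## 1 Introduction

SSMs are practical on sequences because they combine the linear work of a recurrence with the parallelism of attention. Dao and Gu (2024) explain this through structured matrices. An SSM is multiplication by a semiseparable matrix, and its recurrent, chunked and associative-scan algorithms are different factorizations of that matrix. The associative scan achieves linear work and logarithmic depth together.

On images, two approaches have developed. One flattens the image and applies sequence SSMs along chosen scan orders (Liu et al. 2024; Zhu et al. 2024). The other uses a recurrence on the grid itself (Baron, Zimerman, and Wolf 2024; Lahoti et al. 2025). The grid recurrence has linear work, but its wavefront evaluation takes about $\sqrt T$ sequential steps. This raises two questions. Does some factorization give the grid recurrence a work-efficient parallel scan? Can a few well-chosen one-dimensional scans replace it?

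For exact computation with generic gates, both answers are no.

**Size and Depth.** Our first result gives the tradeoff for linear circuits, a model that covers every factorization into sparse matrices (Theorem 2.3).

- At depth $\log^2T$, or any larger fixed power of $\log T$, the optimal size is $\Theta(T\log T/\log\log T)$.
- Linear size requires depth $T^{\Omega(1)}$.
- At constant depth $d$, the optimal size is $T^{1+\Theta(1/d)}$.

The lower bounds allow unlimited preprocessing of the gates, and the upper bounds do not charge for it.

**Scan Orders.** Our second result applies to stacks of sequence SSMs whose orders and parameters may depend arbitrarily on the gates (Theorem 2.4). With a constant number $K$ of layers, the best dimension is $T^{\Theta(1/K)}$. The four raster orders already attain this, up to the constant in the exponent.

**Techniques.** We use the dimension method of Shoup and Smolensky (1997), which reduces our lower bounds to counting sums of shortest paths. The difficulty is to extract $\Omega(\log T)$ bits per gate from a graph of bounded degree. Sylvester's construction of Hadamard matrices suggests placing a sign change between two copies of a path system. Each sign change takes up space, however, and the total waste cancels the gain. We recover that space by making a smaller copy of the construction perform the sign change.

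## 2 Background and Overview

### 2.1 The Two-Dimensional State Space Model

Let $L$ be a power of two and $T=L^2$. Given real **gates** $a_{ij},b_{ij}$, the model maps an image $x$ to an image $y$ by

$$y_{ij}=a_{ij}\,y_{i-1,j}+b_{ij}\,y_{i,j-1}+x_{ij},\qquad 0\le i,j<L, \tag{1}$$

where terms outside the grid are zero. We write $y=M(a,b)\,x$. The entry $M_{vu}$ is the sum, over monotone lattice paths from $u$ to $v$, of the product of the gates on the path.

This matrix is the grid analog of the 1-semiseparable mask of Dao and Gu. It has the form of the mask that Lahoti et al. (2025) attach to each orientation of an image grid.

### 2.2 Circuits and Scan Stacks

**Definition 2.1.** A **linear circuit** is a directed acyclic graph with real labels on its edges. Its sources hold the inputs, and every other node computes the corresponding linear combination of its predecessors. Its **size** is the number of edges and its **depth** is the length of its longest path.

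Recurrence (1) is a circuit of size at most $3T$ and depth less than $2L$. On a sequence, size $O(T)$ and depth $O(\log T)$ are achievable together (Ladner and Fischer 1980).

**Definition 2.2.** A **scan layer** of dimension $N$ chooses an order of the $T$ tokens and maps features $u_t\in\mathbb R^N$ to $u'_t\in\mathbb R^N$ by

$$h_t=A_th_{t-1}+B_tu_t,\qquad u'_t=C_th_t+D_tu_t,\qquad h_0=0,$$

with arbitrary $N\times N$ matrices. A **scan stack** is a composition of $K$ such layers. Its input is placed in the first channel, and its output is read from the first channel.

Thus $N$ bounds both the width and the total state over all heads. Parallel branches and residual connections can be carried in additional channels.

### 2.3 Overview: The Cost of Parallelism

In both theorems, $c,C>0$ are absolute constants, $L$ is sufficiently large, and the gates lie outside a set of Lebesgue measure zero. In particular, the theorems cover almost all gates in $(0,1/2)$.

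**Theorem 2.3.** Let $S(d)$ be the least size of a linear circuit of depth at most $d$ that computes $M(a,b)$.

1. For every $d\ge1$, we have $S(d)\ge cT\log T/\log(2d)$. For $\log^2T\le d\le T$, we have $S(d)\le CT\log T/\log d$.
2. For $1\le d\le c\log T/\log\log T$, we have $T^{1+1/(5d)}\le S(d)\le T^{1+C/d}$.

**Theorem 2.4.** Consider scan stacks that compute $M(a,b)$, with arbitrary token orders.

1. Every such stack has $KN^2\ge c\log T/\log\log T$. There is one with $K\le C\log T$ and $N\le C$.
2. For $1\le K\le c\log T/\log\log T$, the least possible dimension satisfies $T^{1/(30K)}\le N\le T^{C/K}$.

The upper bounds hold for all gates. The stacks we construct use only row-major order, column-major order and their reverses. The lower bounds also hold when $M(a,b)$ is only required to be a limit of matrices computed with the given resources.

**Remark.** The lower bounds extend to differentiable nonlinear computation. Suppose that a fixed computation graph with differentiable operations computes $x\mapsto Mx$ near some input. Differentiating at that input gives a linear circuit on the same graph. Likewise, the derivative of a layer $h_t=F_t(h_{t-1},u_t)$, $u'_t=G_t(h_t,u_t)$ is a scan layer of the same dimension. This covers input-dependent selection and smooth pointwise networks.

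### 2.4 Notation

Logarithms are in base two, and $[W]=\{1,\dots,W\}$. We write $\sigma_i(X)$ for the $i$-th largest singular value of $X$. Unnumbered constants $c,C$ may change between statements.

## 3 Shallow Algorithms Generate Few Sums of Paths

This section reduces both theorems to a counting problem.

### 3.1 Circuits and Stacks Are Low-Degree Families

A **family** with $S$ parameters and degree $d$ is the image of a map $\mathbb R^S\to\mathbb R^{T\times T}$ whose entries are polynomials of degree at most $d$. It **captures** the model if its closure contains $M(a,b)$ for a set of gates of positive measure.

**Theorem 3.1.** For sufficiently large $L$, a family that captures the model satisfies

1. $S\ge cT\log T/\log(2d)$, and
2. $S\ge T^{1+1/(5d)}$ if $d\le c\log T/\log\log T$.

We prove part 2 in Section 4 and part 1 in Section 5.

*Proof of the lower bounds in Theorems 2.3 and 2.4.* The circuits on a fixed graph of size $S$ and depth $d$ form a family with $S$ parameters and degree $d$. There are countably many graphs. Each graph that violates the bounds accounts for a null set of gates, which proves the lower bounds in Theorem 2.3.

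For a scan layer with invertible transitions, put $\tilde C_t=C_tA_t\cdots A_1$ and $\tilde B_s=(A_s\cdots A_1)^{-1}B_s$. The layer then takes its linear attention form

$$u'_t=D_tu_t+\sum_{s\le t}\tilde C_t\tilde B_su_s .$$

Invertible transitions are dense. For each of the finitely many choices of orders, all stacks therefore lie in the closure of a family with $3KN^2T$ parameters and degree $2K$.

Part 1 gives $3KN^2\ge c\log T/\log(4K)$. This implies Theorem 2.4(1) when $K\le\log T$, and that bound is trivial for larger $K$. Part 2 gives $3KN^2\ge T^{1/(10K)}$. In the stated range $3K\le T^{1/(30K)}$, so $N\ge T^{1/(30K)}$. ∎

### 3.2 The Shoup–Smolensky Dimension

Regard the entries of $M$ as polynomials in the gates. Let $\Gamma(t)$ be the dimension of the span of all products of at most $t$ entries.

**Lemma 3.2** (after Shoup and Smolensky 1997). If a family with $S$ parameters and degree $d$ captures the model, then $\Gamma(t)\le\binom{S+dt}{S}$ for every $t$.

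*Proof.* Choose $\Gamma(t)$ monomials of degree at most $t$ in the matrix entries whose values on $M(a,b)$ are linearly independent. On the family, they become polynomials of degree at most $dt$ in $S$ variables. Such polynomials form a space of dimension $\binom{S+dt}{S}$.

If $\Gamma(t)$ is larger, some nontrivial combination $F$ of the monomials vanishes on the family and hence on its closure. But $F(M(a,b))$ is a nonzero polynomial in the gates, so it vanishes only on a null set. ∎

### 3.3 Leading Monomials Are Shortest Paths

Fix an integer $W$ with $3W<L$ and a **priority** function $\pi:[W]\to\mathbb Z_{\ge0}$.

**Definition 3.3.** Choose an interval $I\subseteq[W]$ of times, a starting position in $\mathbb Z_W$, and a number $\tau$ called the **type**. Go through the times $s\in I$ in order. Whenever $\pi(s)\le\tau$, mark the pair $(s,\text{current position})$ and then advance the position by one modulo $W$. The indicator vector of the marked pairs, in $\{0,1\}^{[W]\times\mathbb Z_W}$, is a **segment**. When $I=[W]$ we call it a **line**.

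These are the consistent digital segments of Christ, Pálvölgyi, and Stojaković (2012), wrapped around a cylinder. Every unit vector is a segment. Cutting the interval of a segment in two writes it as a sum of two segments.

**Lemma 3.4.** $\Gamma(t)$ is at least the number of distinct sums of at most $t$ segments.

*Proof.* For $0\le s\le W$ and $0\le p\le2W$, identify time $s$ and position $p$ with the grid site $(p,\,s-p+2W)$. A lattice step from $(s-1,p)$ either stays at position $p$, using a $b$-gate, or moves to $p+1$, using an $a$-gate. Set all $b$-gates to $1$. Set this $a$-gate to a variable $\theta_{s,\,p\bmod W}$, and set the remaining $a$-gates to $0$. Specializing cannot increase the dimension of a span.

Give $\theta_{s,p}$ weight $\pi(s)$. Order monomials by total weight, breaking ties lexicographically.

Take a segment over $I$ with $q$ moves and starting position $0\le p<W$. The entry of $M$ joining its endpoints has one monomial for each $q$-subset of $I$. The unique subset of least weight is $\{s\in I:\pi(s)\le\tau\}$. So the exponent vector of the least monomial of this entry is the segment.

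Least monomials multiply, and polynomials with distinct least monomials are linearly independent. ∎

## 4 A Polynomial Lower Bound at Small Depth

At small depth we need each segment to contribute $\Omega(\log T)$ bits to the sum. We store these bits in its starting time.

**Proposition 4.1.** Let $W=k2^k$ and $t=W2^k$. For a suitable $\pi$, there are at least $2^{kt/2}$ distinct sums of at most $t$ segments.

*Proof.* A **zone** of level $i$ consists of $2^i$ consecutive times with priorities $j2^{k-i}$ for $j=0,\dots,2^i-1$. A **block** of level $0$ is an empty interval. A block of level $i$ consists of a block of level $i-1$, a zone of level $i$, and another block of level $i-1$. The block of level $k$ has length $W$ and defines $\pi$.

Use types $0\le\tau<2^k$. The **class** of a line in a zone of level $i$ is the pair $(p,j)$, where $p$ is its position on entering the zone and $j=\lfloor\tau/2^{k-i}\rfloor$. Within the zone, the line marks the pairs (step $j'$, position $p+j'$) for $j'\le j$. These $W2^i$ vectors have distinct last marks, so they are linearly independent.

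Choose $t$ independent lines with uniform starting positions and types. For each, choose one of the $2^k$ blocks of level $0$ uniformly, and keep only the part of the line after that block. Call this part a **ray**, and let $X$ be the sum of the rays.

Each ray covers a given zone entirely or not at all. By linear independence, $X$ determines how many rays of each class cover each zone. Let $Y_i$ collect these counts over the zones of level $i$.

Condition on the lines and on the block of level $i$ in which each ray starts. This determines $Y_{i+1},\dots,Y_k$. For a block $B$ of level $i$, rays starting in earlier blocks cover its zone and rays starting in later blocks do not. Each ray starting in $B$ covers the zone independently with probability $1/2$.

Call a pair (block $B$, class in the zone of $B$) **occupied** if a ray of that class starts in $B$. The counts of the occupied pairs have independent uniform parities. So the conditional entropy of $Y_i$ is at least the expected number of occupied pairs.

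There are $2^{k-i}\cdot W2^i=t$ pairs, and each ray occupies a uniformly random one, independently of the others. The expected number occupied is $t(1-(1-1/t)^t)\ge t/2$. By the chain rule, $X$ has entropy at least $kt/2$. ∎

*Proof of Theorem 3.1(2).* Take the largest $k$ with $3k2^k<L$. Then $t\ge cT/\log T$ and $2^k\ge c\sqrt T/\log T$. Lemmas 3.2 and 3.4 give

$$2^{kt/2}\le\binom{S+dt}{dt}\le\Big(e\Big(1+\frac S{dt}\Big)\Big)^{dt},\qquad\text{so}\qquad S\ge dt\left(e^{-1}2^{k/(2d)}-1\right).$$

Suppose $d\le\log T/(40\log\log T)$ and $T$ is large. Then the right side is at least $cT^{1+1/(4d)}/\log^{3/2}T$, and $T^{1/(20d)}\ge\log^2T$. Hence $S\ge T^{1+1/(5d)}$. ∎

## 5 Shortest Paths Have Large Determinants

Proposition 4.1 produces only $2^{O(T)}$ sums, which is too few for a superlinear bound at logarithmic depth. This section produces $2^{\Omega(T\log T)}$ sums.

- Section 5.1 shows that one large determinant is enough.
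- Section 5.2 separates that determinant into frequencies.
- Section 5.3 gives a merging step that gains a constant factor per row.
- Section 5.4 iterates the step.

### 5.1 From Determinants to Sums

**Lemma 5.1.** Let $n=W^2$. If $n$ segments have determinant $\Delta\ne0$, then there are at least $|\Delta|$ distinct sums of at most $2n(\lceil\log W\rceil+1)$ segments.

*Proof.* The half-open parallelepiped spanned by the segments contains $|\Delta|$ integer points. Each is a nonnegative combination of segments with total coefficient less than $n$. It therefore suffices to prove the following claim by induction on $j$.

*If an integer vector $v$ is a nonnegative combination of segments of duration at most $2^j$, with total coefficient at most $2n$, then $v$ is a sum of at most $2n(j+1)$ segments.*

For $j=0$ the segments are unit vectors or zero, and the claim is immediate.

For $j>0$, minimize the total coefficient over all such combinations. This linear program has $n$ equality constraints, so it has an optimal solution with at most $n$ nonzero coefficients. Subtract their integer parts, which uses at most $2n$ segments. The remainder is an integer vector with total coefficient less than $n$. Cut each of its segments into two of duration at most $2^{j-1}$, and apply the induction hypothesis. ∎

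### 5.2 The Frequency Form

From now on $\pi$ is a permutation of $[W]$. For a complex number $z$ with $|z|=1$, define the $W\times W$ matrix

$$V(z)_{s,\tau}=\mathbb 1[\pi(s)\le\tau]\;z^{\#\{s'<s\,:\,\pi(s')\le\tau\}} .$$

After sorting its rows by $\pi$, this matrix is triangular with diagonal entries of modulus one. For a set $R$ of rows, write $V_R$ for the corresponding submatrix. Cauchy–Binet gives $\det(V_RV_R^*)\ge1$.

Let $G$ be the $n\times n$ matrix whose columns are the lines with types in $[W]$. It commutes with cyclic shifts of position. The Fourier transform makes it unitarily equivalent to $\bigoplus_{z^W=1}V(z)$. Since $\det(I+VV^*)$ is the sum of all principal minors of $VV^*$, every set $Z$ of $W$-th roots of unity satisfies

$$\det(I+GG^\top)\ \ge\ \prod_{z\in Z}\det\big(V_R(z)V_R(z)^*\big). \tag{2}$$

Every column of $[\,I\mid G\,]$ is a segment, and this matrix has at most $4^n$ maximal minors. By Cauchy–Binet, some $n$ segments have determinant $\Delta$ with

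$$\Delta^2\ge4^{-n}\det(I+GG^\top). \tag{3}$$

Let $r$ be a large absolute constant, chosen in Lemma 5.5, and put $m=18^r$. Fix any nonempty finite set $Z\subset\{|z|=1,\ \operatorname{Re}z\le0\}$.

**Definition 5.2.** A **pattern** of length $W$ is a permutation $\pi$ of $[W]$ together with a set $R$ of exactly $W/m$ rows. Its **score** is

$$\Phi=\frac1{|Z|}\sum_{z\in Z}\log\det\big(V_R(z)V_R(z)^*\big)\ \ge0 .$$

### 5.3 Merging Patterns

Take a pattern of length $W$ and a second pattern of length $Q\le W$. Place three windows consecutively in time: the first pattern, the second pattern, and another copy of the first. The total length is $W'=2W+Q$. We select the union of their selected rows.

To interleave the priorities, choose a word of length $W'$ containing $W$ ones, $Q$ twos and $W$ threes. The time with priority $i$ in window $e$ receives, as its new priority, the location of the $i$-th occurrence of the letter $e$. This defines a pattern of length $W'$.

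Let $\mu_e(\tau)$ count the occurrences of $e$ among the first $\tau$ letters. Define $A:\mathbb C^W\oplus\mathbb C^Q\oplus\mathbb C^W\to\mathbb C^{W'}$ by

$$A(f_1,f_2,f_3)=f_1(\mu_1)+z^{\mu_1}f_2(\mu_2)+z^{\mu_1+\mu_2}f_3(\mu_3), \tag{4}$$

where the right side is a function of $\tau$ and $f_e(0)=0$. The map $A$ sends each row of the three old matrices to the corresponding row of the new matrix $V(z)$.

Let $\mathcal S\subseteq\mathbb C^W$ and $\mathcal S'\subseteq\mathbb C^Q$ be the spans of the selected old rows, and let $A_0$ be the restriction of $A$ to $\mathcal S\oplus\mathcal S'\oplus\mathcal S$. Then

$$\Phi_{\rm new}=2\Phi_{\rm first}+\Phi_{\rm second}+\frac1{|Z|}\sum_{z\in Z}\log\det(A_0^*A_0). \tag{5}$$

We first limit how much $A$ can contract, whatever the word.

**Lemma 5.3.** The $i$-th smallest singular value of $A$, and hence of $A_0$, is at least $(i/(C_0W'))^3$ for an absolute constant $C_0\ge1$.

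*Proof.* We invert $F=A(f_1,f_2,f_3)$ by taking differences, with $F(0)=0$. Write $\nabla f(i)=f(i)-f(i-1)$ and $\tilde f_1(i)=z^{-i}f_1(i)$. According to the letter at location $\tau$, equation (4) gives

$$\begin{aligned}
\text{letter 1:}\quad&\nabla(z^{-\mu_1}F)(\tau)=\nabla\tilde f_1(\mu_1),\\
\text{letter 3:}\quad&z^{-\mu_1-\mu_2}\,\nabla F(\tau)=\nabla f_3(\mu_3),\\
\text{letter 2:}\quad&z^{-\mu_1}\,\nabla F(\tau)=\nabla f_2(\mu_2)+z^{\mu_2}(1-z^{-1})f_3(\mu_3).
\end{aligned}$$

Let $J$ denote a cumulative sum matrix of the appropriate size. Then

$$\tilde f_1=JB_1F,\qquad f_3=JB_3F,\qquad f_2=J(B_2F-Ef_3),$$

where $\|B_e\|\le2$. Each row of $E$ has at most one nonzero entry, of modulus at most $2$. Thus $\|E\|_F^2\le4W'$, which gives $\sigma_i(E)\le2W'/i$.

The cumulative sum matrix of size $w$ has singular values $1/\big(2\sin\frac{(2i-1)\pi}{4w+2}\big)\le2w/i$. So $\sigma_i(J)\le2W'/i$ as well.

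Now apply Weyl's inequalities

$$\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),\qquad\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y).$$

They give $\sigma_i(A^{-1})\le(C_0W'/i)^3$. Restricting $A$ to a subspace cannot decrease its $i$-th smallest singular value. ∎

**The Random Word.** We alternate ones and threes, which doubles the squared norms of $f_1$ and $f_3$ in (4). Randomly placed twos then make these two contributions nearly orthogonal. Put $H=\lfloor Q/4\rfloor$, $P=2W+2H$ and $Q'=Q-2H$.

1. Choose $\delta$ uniformly from $\{0,\dots,H\}$. In a word of $P$ **base slots**, put ones at $2i-1$ and threes at $2(i+\delta)$ for $i\in[W]$. Fill the other $2H$ slots with twos.
2. Insert the remaining $Q'$ twos independently. Each chooses a uniform $j\in[2P]$. It goes immediately before base slot $j$ if $j\le P$, and at the end otherwise.

**Lemma 5.4.** Let $\nu=W/m$ and $\beta=Q/W$. For each $z\in Z$, the number $q$ of eigenvalues of $A_0^*A_0$ below $3/2$ satisfies

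$$\mathbb E\,q\le\beta\nu+2+\frac{2624\,\nu}{m\beta^2}.$$

*Proof.* Restrict to $f_2=0$ and $f_1(W)=f_3(W)=0$, which costs at most $\beta\nu+2$ dimensions. Keep only the coordinates of $F=A(f_1,0,f_3)$ at the base slots. At slot $j$ this coordinate is

$$\hat f_1(j)+u(j)\,\hat f_3(j),\qquad \hat f_1(j)=f_1(\lceil j/2\rceil),\quad \hat f_3(j)=f_3(\lfloor j/2\rfloor-\delta).$$

Here both functions are extended by zero, and $u=z^{\mu_1+\mu_2}$ has modulus one. Every nonzero coordinate is repeated twice, so $\|\hat f_e\|^2=2\|f_e\|^2$.

Choose orthonormal bases $(\varphi_i)$ and $(\psi_k)$ for the spaces of possible $\hat f_1$ and $\hat f_3$. Each has at most $\nu$ elements. The $\varphi_i$ are fixed, and we take the $\psi_k$ to be fixed functions translated by $2\delta$. Let $X_{ik}=\langle\varphi_i,u\psi_k\rangle$.

Condition on $\delta$. For two base slots $j,j'$, the number of inserted twos between them is binomial with parameters $Q'$ and $\eta=|j-j'|/(2P)\le1/2$. Since $\operatorname{Re}z\le0$,

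$$|1-\eta+\eta z|^2\le1-2\eta(1-\eta)\le1-\eta .$$

Therefore

$$\big|\mathbb E\,u(j)\overline{u(j')}\big|=|1-\eta+\eta z|^{Q'}\le\exp\!\Big(-\frac{Q'|j-j'|}{4P}\Big).$$

We have $P\le5W/2$ and $Q'\ge Q/2$. So the absolute row sums of this correlation matrix are at most $1+8P/Q'\le41/\beta$, and the same bound holds for its operator norm. Hence

$$\mathbb E\big[|X_{ik}|^2\,\big|\,\delta\big]\le\frac{41}\beta\sum_j|\varphi_i(j)|^2|\psi_k(j)|^2 .$$

Averaging over the $H+1$ translations gives $\mathbb E|\psi_k(j)|^2\le1/(H+1)\le4/Q$ for every $j$. Consequently

$$\mathbb E\|X\|_F^2\le\frac{164\,\nu^2}{\beta Q}=\frac{164\,\nu}{m\beta^2}.$$

At most $16\|X\|_F^2$ singular values of $X$ exceed $1/4$. Restrict $\hat f_3$ to be orthogonal to the corresponding right singular vectors. On the remaining subspace,

$$\|F\|^2\ge\tfrac34\big(\|\hat f_1\|^2+\|\hat f_3\|^2\big)=\tfrac32\big(\|f_1\|^2+\|f_3\|^2\big).$$

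The min–max principle gives $q\le\beta\nu+2+16\|X\|_F^2$. Take expectations. ∎

**Lemma 5.5.** There is an absolute constant $r$ with the following property. If $W\ge m^2$ and $3^{-r}\le Q/W\le2^{1-r}$, then some word gives

$$\Phi_{\rm new}\ge2\Phi_{\rm first}+\Phi_{\rm second}+\frac{W'}{4m}.$$

*Proof.* The domain of $A_0$ has dimension $W'/m$. Apply Lemma 5.3 to the $q$ eigenvalues below $3/2$, and use $q!\ge(q/e)^q$. With $C_1=2eC_0$, this gives

$$\log\det(A_0^*A_0)\ge\frac{W'}m\log\frac32-6q\log\frac{C_1W'}q ,$$

where the last term is zero if $q=0$.

Since $m=18^r$ and $\nu\ge m$, Lemma 5.4 gives $\mathbb Eq\le2700\cdot2^{-r}\nu$. The function $q\mapsto q\log(C_1W'/q)$ is increasing and concave on $[0,W']$, and $W'\le3m\nu$. By Jensen's inequality, the expectation of the subtracted term is $O(r2^{-r})\,\nu$.

Because $\log(3/2)>1/2$, a sufficiently large $r$ gives $\mathbb E\log\det(A_0^*A_0)\ge W'/(4m)$ for every $z\in Z$. The distribution of the word does not depend on $z$. So some word attains this bound on average over $Z$, and (5) finishes the proof. ∎

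### 5.4 Iterating the Construction

Define lengths by

$$W_j=m^22^j\quad(0\le j<r),\qquad W_j=2W_{j-1}+W_{j-r}\quad(j\ge r).$$

Consecutive lengths have ratio between $2$ and $3$.

**Theorem 5.6.** For all sufficiently large $j$ and $W=W_j$, there is a permutation of $[W]$ for which some $W^2$ segments have determinant at least $W^{cW^2}$ in absolute value.

*Proof.* Let $Z$ be the set of $W$-th roots of unity with nonpositive real part, so $|Z|\ge W/3$. Keep this set fixed throughout the construction.

Choose arbitrary patterns of lengths $W_0,\dots,W_{r-1}$. For $i\ge r$, apply Lemma 5.5 to the patterns of lengths $W_{i-1}$ and $W_{i-r}$. The ratio of these lengths lies in the required range. The scores satisfy

$$\frac{\Phi_i}{W_i}\ge\min\Big(\frac{\Phi_{i-1}}{W_{i-1}},\frac{\Phi_{i-r}}{W_{i-r}}\Big)+\frac1{4m}.$$

The initial scores are nonnegative, so $\Phi_j\ge W\lfloor j/r\rfloor/(4m)\ge cW\log W$. Equations (2) and (3) give $2\log|\Delta|\ge|Z|\Phi_j-2W^2$, which proves the claim. ∎

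Hadamard's inequality bounds every such determinant by $W^{W^2/2}$. Theorem 5.6 is therefore optimal up to the constant in the exponent.

*Proof of Theorem 3.1(1).* Take the largest $j$ with $3W_j<L$. Theorem 5.6 and Lemmas 5.1 and 3.4 give $\Gamma(t)\ge2^{cT\log T}$ for some $t\le CT\log T$. By Lemma 3.2,

$$cT\log T\le S\log\big(e(1+dt/S)\big).$$

With $\lambda=T\log T/S$, this implies $c\lambda\le\log(e(1+Cd\lambda))$. Hence $\lambda=O(\log(2d))$. ∎

## 6 Matching Algorithms from Block Decompositions

The upper bounds use standard divide and conquer. They pass states between squares, much as the chunked algorithm of Dao and Gu passes states between intervals.

### 6.1 Passing States Between Squares

For a square $U$ of side $\ell$, let $\mathrm{in}_U$ be the $2\ell$ values of $y$ that enter it from outside. Let $\mathrm{out}_U$ be the $2\ell$ values on its last row and column, with the corner listed twice. By linearity,

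$$\mathrm{out}_U=\Theta_U\,\mathrm{in}_U+e_U. \tag{6}$$

The matrix $\Theta_U$ depends only on the gates, and $e_U$ is the outgoing state when the incoming state is zero.

Let $\rho\ge2$ be a power of two. Divide the image recursively into $\rho\times\rho$ arrays of squares, using a smaller ratio at one level if necessary. There are $\kappa=\lceil\log L/\log\rho\rceil$ levels. A **sweep** of $U$ takes $\mathrm{in}_U$ and the vectors $e$ of its children, and applies (6) to the children in wavefront order.

1. *Upward pass.* At a single site, $e$ consists of two copies of the input. Sweeping each larger square with zero incoming state produces its $e_U$.
2. *Downward pass.* The whole image has zero incoming state. Sweeping each square with its true incoming state produces the incoming states of its children.
3. *Output.* At each site, apply (1).

### 6.2 Computational Cost

**Wavefront Sweeps.** A sweep has depth $O(\rho)$ and size $O(\rho^2(\ell/\rho)^2)=O(\ell^2)$. The whole circuit has size $O(\kappa T)$ and depth $O(\kappa\rho)$. For $\log^2T\le d\le T$, take $\rho$ to be a power of two near a small constant times $d/\log T$. Then $\log\rho=\Theta(\log d)$, which completes Theorem 2.3(1).

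**Dense Sweeps.** A sweep is a linear map with $O(\rho\ell)$ inputs and outputs. It can therefore be applied in depth one and size $O(\rho^2\ell^2)$. For $\kappa\le\log L$, choose $\rho\le2L^{1/\kappa}$ so that there are at most $\kappa$ levels. The circuit has depth at most $2\kappa+1$ and size $O(\kappa T^{1+1/\kappa})$. Together with the dense matrix for $d\le2$, this completes Theorem 2.3(2).

**Sweeps by Raster Scans.** A raster scan can run independently inside each square and along each row or column, by setting transitions to zero at the boundaries.

Store $e_U$ and $\mathrm{in}_U$ on the middle row of $U$ (offset $\ell/2$), with two coordinates of each per site. Every column of $U$ meets at most $\rho$ children. Two opposite column scans of dimension $O(\rho)$ therefore gather the children's vectors onto this row, and two more can return results to the children.

It remains to apply an arbitrary linear map $v'_i=\sum_jF_{ij}v_j$ to vectors $v_j\in\mathbb R^{O(\rho)}$ stored along the row. In coordinates local to $U$:

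1. Copy $v_j$ along column $j$.
2. At row $i$ and column $j$, form $F_{ij}v_j$, and sum along row $i$ into its diagonal site.
3. Carry the sum along column $i$ back to the middle row.

Each step takes two scans. A site lies on a middle row for at most one level with $\ell\ge2$, so storage between levels takes $O(1)$ channels.

The result is a stack with $O(\kappa)$ layers and dimension $O(L^{1/\kappa})$. When $K$ is too small for this construction, we use one raster scan that stores the last $L$ outputs. This completes Theorem 2.4. ∎

## 7 Related Work and Discussion

### 7.1 State Space Models

Recurrences on grids go back to Roesser (1975). Lahoti et al. (2025) extend structured masked attention to graphs. For directed acyclic graphs, they give a recurrence of linear cost and an accelerator-friendly squaring algorithm of quadratic cost. Theorem 2.3 shows that, on grids with generic gates, some extra work is unavoidable for an exact circuit of polylogarithmic depth.

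For a single fixed scan order, the semiseparable rank of Dao and Gu (2024) gives a lower bound on state size. Theorem 2.4 concerns stacks whose layers use unrelated orders, where the layers have no common cuts.

### 7.2 Linear Circuits

The study of linear-size, small-depth linear circuits goes back to Valiant (1977). The closest result to ours is that of Shoup and Smolensky (1997), who introduced the dimension used here and proved tradeoffs of the same shape for polynomial evaluation at generic points. Raz (2010) and Kumar and Volk (2020) develop related methods.

Generic Vandermonde matrices are not known to have linear-size circuits at any depth. Our matrix has a planar circuit of linear size, so Theorem 2.3 separates linear size from linear size with depth $T^{o(1)}$ over the reals. We are not aware of an earlier such separation.

The upper bounds follow the ideas of nested dissection (George 1973) and of parallel dynamic programming on grids (Apostolico et al. 1990).

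### 7.3 Shortest Paths

Large minors are a classical source of discrepancy lower bounds (Lovász, Spencer, and Vesztergombi 1986). Bodwin et al. (2024) show that systems of unique shortest paths can have polynomial discrepancy. Our application requires a polynomial gain on a constant fraction of the coordinates, which is what Theorem 5.6 provides.

### 7.4 Limitations

- The lower bounds rule out exact and arbitrarily accurate computation. They do not rule out approximation to a fixed tolerance, or faster algorithms for special gates such as constant ones.
- The constants in Section 5 are very small, so that bound is asymptotic.
- The upper bounds omit the cost of forming the matrices $\Theta_U$. This cost matters when the gates change with every image.
- At constant dimension, the optimal number of scan layers is determined only to within a factor $\log\log T$.

## 8 Conclusion

Viewing an SSM as a structured matrix turns the search for parallel algorithms into a question about factorizations. On sequences, one factorization has both linear size and logarithmic depth. On images with generic gates, no exact factorization does, and for depths between $\log^2T$ and $T$ recursive state passing is optimal up to a constant factor. With a constant number of layers, arbitrary scan orders improve on raster scans by at most a constant factor in the exponent of the required dimension.
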